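\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sy}{\mathcal{S}_\ell}
\newcommand{\Net}{\mathcal{V}}
\newcommand{\rk}{\mathrm{rank}_S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Independent versus Correlated Symmetric Rank-One Measurements: Restricted Isometries and Convex Recovery of Low-Rank Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
K{\i}z{\i}lda\u{g} showed that $O(d)$ symmetric rank-one measurements, formed from vectors with i.i.d.\ log-concave entries, identify every symmetric tensor of fixed order $\ell$ and fixed rank on $\R^d$. That work leaves open how convex relaxations perform, and whether the measurements have the restricted isometry property (RIP). We show that in this model every finite-valued, data-independent convex regularizer needs $\Omega(d^{\ell/2})$ samples on some rank-one tensor, which is sharp for Gaussian samples. We also show that rank-two RIP with a small constant needs $\widetilde\Omega(d^\ell)$ samples, even after an arbitrary linear preconditioner.

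We then show that these exponents can be lowered by giving up independence alone. Using fast subset convolution, we construct correlated samples, each exactly standard Gaussian, for which preconditioned RIP at any fixed rank holds with $\widetilde O(d^{\log 2/\log(1+1/\ell)})$ measurements. This is a polynomial saving for every $\ell\ge2$. For $\ell\ge18$, a variant lets nuclear norm minimization recover all tensors of a fixed rank from $\widetilde O(d^{\gamma_\ell})$ noiseless measurements, where $\gamma_\ell<\ell/2$ and $\gamma_\ell/\ell\to0.4954\ldots$

\emph{Keywords:} Tensor recovery, convex relaxation, restricted isometry, subset convolution, Gaussian chaos.
\end{abstract}

\section{Introduction}
A low-rank tensor is determined by few linear measurements, but the standard tools for recovering it may need many more. This paper measures that gap for symmetric rank-one measurements.

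Let $\Sy$ be the space of symmetric order-$\ell$ tensors on $\R^d$. We identify $T\in\Sy$ with the form $T(x)=\ip{T}{x^{\otimes\ell}}$. A \emph{design} is a list $X_1,\dots,X_N\in\R^d$, and the observations are
\[
\A T=\bigl(T(X_1),\dots,T(X_N)\bigr).
\]
We write $\rk(T)\le r$ if $T$ is a real linear combination of $r$ tensors $v^{\otimes\ell}$. Both $\ell\ge2$ and $r$ are fixed, and $d$ is large.

\paragraph{Independent Samples} In the model of K{\i}z{\i}lda\u{g}~\cite{Kiz25}, the $X_i$ are i.i.d.\ with law $\mathcal D^{\otimes d}$, where $\mathcal D$ has a log-concave density on $\R$. By Theorem~2.1 there, rank minimization almost surely recovers all tensors of rank at most $r$ from $O(rd)$ samples. The same paper raises two questions, about the following two notions.

\paragraph{Convex Relaxations} A convex relaxation minimizes a convex function $R$ over the tensors that fit the data. The canonical choice is the nuclear norm $\|\cdot\|_*$, whose unit ball is $\mathrm{conv}\{\pm v^{\otimes\ell}:|v|=1\}$. Call a design \emph{$r$-good} if, for every $T\in\Sy$, every nuclear norm minimizer $\widehat T$ subject to $\A\widehat T=\A T$ satisfies
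\begin{equation}\label{eq:good}
\|\widehat T-T\|_*\le C_0\inf_{\rk(T')\le r}\|T-T'\|_*.
\end{equation}
The constant $C_0=C_0(\ell)$ is fixed in Section~\ref{sec:cert}. On an $r$-good design, all tensors of rank at most $r$ are recovered exactly.

\paragraph{Restricted Isometries} A linear map $\B$ on $\Sy$ has the \emph{$(r,\delta)$-RIP} if
\[
(1-\delta)\|T\|_F^2\le|\B T|^2\le(1+\delta)\|T\|_F^2\quad\text{whenever }\rk(T)\le r.
\]
Properties of this kind underlie the analysis of iterative recovery methods~\cite{RSS17}. Anyone holding $\A T$ can also compute $P\A T$ for a matrix $P$. We therefore ask whether \emph{some} preconditioner $P$ gives $P\A$ the RIP.

\subsection{Connections to Polynomial Networks}
The network $x\mapsto\sum_ja_j\ip{W_j}{x}^\ell$ is the form of the tensor $T=\sum_ja_jW_j^{\otimes\ell}$, and the $X_i$ are its training inputs. The norm $\|T\|_*$ is the least value of $\sum_j|a_j||W_j|^\ell$ over networks of any width that compute $T$. Our results on $r$-good designs thus concern the number of inputs at which an interpolating network of least weight equals the teacher.

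\paragraph{Notation} We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_s$ for the $L^s$ norm of a random variable. The dual of $\|\cdot\|_*$ is $\|T\|_\sigma=\max_{|x|=1}|T(x)|$. The multilinear form of $T$ is $T(v_1,\dots,v_\ell)$. Logarithms are natural, and $\sqcup$ denotes disjoint union. Constants $C,c>0$ depend only on $\ell$. Constants in $O(\cdot)$ may also depend on other fixed parameters, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ suppress powers of $\log d$. All statements are for sufficiently large $d$.

\section{Main Results}
The table summarizes the sample sizes that we obtain.
\begin{center}
\begin{tabular}{l|c|c}
 & independent Gaussian & correlated Gaussian\\\hline
preconditioned RIP, $\ell\ge2$ & $\widetilde\Theta(d^\ell)$ & $\widetilde O(d^{\beta_\ell})$, $\beta_\ell<\ell$\\
nuclear norm, $\ell\ge18$ & $\Theta(d^{\ell/2})$ & $\widetilde O(d^{\gamma_\ell})$, $\gamma_\ell<\ell/2$
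\end{tabular}
\end{center}

\subsection{Sample Complexity Lower Bounds for Independent Samples}
\begin{theorem}\label{thm:convex}
Let $X_i\sim\mathcal D^{\otimes d}$ be i.i.d., with $\mathcal D$ log-concave.
\begin{itemize}
\item[(a)] Let $R:\Sy\to\R$ be a deterministic convex function, and let $N\le cd^{\ell/2}$. There is $T^*=\pm v^{\otimes\ell}$ with $|v|=1$ such that, with probability $1-O(1/d)$, some $T$ satisfies
\[
\A T=\A T^*,\qquad R(T)\le R(T^*),\qquad\|T-T^*\|_F\ge1/2.
\]
\item[(b)] Fix $L\ge1$, and let $N\le cd^{\ell/2}/L$. With probability $1-O(1/d)$, no map $\Phi:\R^N\to\Sy$ satisfies
$\|\Phi(\A T)-T\|_F\le L\inf_{\rk(T')\le1}\|T-T'\|_*$ for all $T\in\Sy$.
\item[(c)] Fix $r$, and let $\mathcal D=\mathcal N(0,1)$. If $N\ge C(r,\ell)d^{\ell/2}$, the design is $r$-good with probability at least $1-e^{-d}$.
\end{itemize}
\end{theorem}
See Section~\ref{sec:road} for the proof. In part (b), $\Phi$ may depend on the design. Hence for $\ell\ge3$, no decoder extends the uniform $O(d)$ guarantee of~\cite{Kiz25} to approximately low-rank tensors in this sense.

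\begin{theorem}\label{thm:ripLB}
Let $X_i\sim\mathcal D^{\otimes d}$ be i.i.d., with $\mathcal D$ log-concave, and let $N\le d^\ell/(\log d)^{4\ell+3}$. With probability $1-o(1)$, the following hold for all matrices $P$ with $N$ columns.
\begin{itemize}
\item[(a)] If $\|T\|_F\le|P\A T|\le K\|T\|_F$ whenever $\rk(T)\le2^{\ell-1}$, then $K^2\ge cd^\ell/N$.
\item[(b)] $P\A$ does not have the $(2,\delta_0)$-RIP, where $\delta_0>0$ depends only on $\ell$.
\end{itemize}
\end{theorem}
See Section~\ref{sec:LB} for the proof. The bound is sharp up to the logarithm. Indeed, $\A$ is almost surely injective when $N\ge\binom{d+\ell-1}{\ell}$ \cite[Theorem~2.3]{Kiz25}, and a left inverse of $\A$ then serves as $P$.

\subsection{Correlated Samples Beat Both Bounds}
One might expect the exponents $\ell$ and $\ell/2$ to hold for every design. The next two theorems show that they do not.

\begin{theorem}\label{thm:ripUB}
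Fix $\ell\ge2$, $r\ge1$ and $\delta>0$, and set
\[
\beta_\ell=\frac{\log2}{\log(1+1/\ell)}<\ell.
\]
There are $N=\widetilde O(d^{\beta_\ell})$ jointly Gaussian vectors $X_i$, each with law $\mathcal N(0,I_d)$, and a deterministic matrix $P$, such that $P\A$ has the $(r,\delta)$-RIP with probability at least $1-e^{-d}$.
\end{theorem}
For example, $\beta_2<1.71$ and $\beta_3<2.41$, while $\beta_\ell/\ell\to\log2=0.693\ldots$

\begin{theorem}\label{thm:nucUB}
Fix $\ell\ge18$ and $r\ge1$. With $b=\lfloor\ell/2\rfloor$, set
\[
\lambda_b=3\Bigl(1+\frac1{3b-1}\Bigr)^{3b-1},\qquad
\gamma_\ell=1+\Bigl(\frac\ell2-1\Bigr)\frac{\log8}{\log\lambda_b}<\frac\ell2.
\]
There are $N=\widetilde O(d^{\gamma_\ell})$ jointly Gaussian vectors $X_i$, each with law $\mathcal N(0,I_d)$, that form an $r$-good design with probability at least $1-e^{-d}$.
\end{theorem}
The strict inequality holds because $\lambda_b$ increases from $\lambda_9=8.003\ldots$ to $3e=8.154\ldots$ The saving in the exponent is below one percent, but it rules out a lower bound of $d^{\ell/2-o(1)}$ for general designs. Both theorems are proved in Section~\ref{sec:final}.

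\subsection{Comparison with Prior Work}
\paragraph{Restricted Isometries} Without preconditioning, rank-one measurements are known to be poor isometries. See Cai and Zhang~\cite{CZ15} for matrices, and Suryanarayanan and Rebrova~\cite{SR25} for tensors. In our setting the obstruction is short. Suppose $1\le|\A v^{\otimes\ell}|\le K$ for all unit $v$. Taking $v=X_i/|X_i|$ gives $|X_i|^{2\ell}\le K^2$, and averaging over $v$ gives $1\le Cd^{-\ell}\sum_i|X_i|^{2\ell}$. Thus $N\ge cd^\ell/K^2$.

This argument applies to every design, and also after a diagonal preconditioner. It says nothing once measurements are combined, as in the differencing of~\cite{CCG15}. Theorems~\ref{thm:ripLB} and~\ref{thm:ripUB} show that a polynomial saving requires both combination and dependence, and that the two together suffice. TensorSketch~\cite{PP13} also combines dependent product features by a Fourier transform. That transform is unitary and is used for speed. Ours discards all Fourier levels but one, which is the source of the saving.

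\paragraph{Convex Recovery} Atomic norms under dense Gaussian measurements are studied in~\cite{CRPW12}, and lower bounds for sums of matrix nuclear norms appear in~\cite{MHWG14}. Yuan and Zhang~\cite{YZ16,YZ17} give upper bounds for tensor completion by tensor nuclear norms. The scale $d^{\ell/2}$ is familiar from the concentration of empirical moments~\cite{GR07,ACS25}, and Theorem~\ref{thm:convex}(c) is in that spirit. We include it to show that parts (a) and (b) are sharp. We know of no earlier rank-one design with exponent below $\ell$ for preconditioned RIP, or below $\ell/2$ for~\eqref{eq:good}.

\subsection{Scope and Future Directions}
Our results concern the number of noiseless samples. We make no claim about running time or measurement noise. Theorem~\ref{thm:convex}(a) does not cover regularizers chosen from the data, or hard constraints such as positivity. We do not know the optimal exponents over all designs, nor whether $\ell/2$ can be beaten for $3\le\ell\le17$.

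\section{The Road for Proving the Main Results}\label{sec:road}
We begin with standard facts. The polarization identity reads
\begin{equation}\label{eq:pol}
T(v_1,\dots,v_\ell)=\frac1{2^\ell\ell!}\sum_{\varepsilon\in\{\pm1\}^\ell}\varepsilon_1\cdots\varepsilon_\ell\,T\Bigl(\sum_i\varepsilon_iv_i\Bigr).
\end{equation}
It shows that the form $\prod_i\ip{v_i}{x}$ has rank at most $2^{\ell-1}$ and nuclear norm at most $C\prod_i|v_i|$. It also gives $|T(v_1,\dots,v_\ell)|\le C\|T\|_\sigma\prod_i|v_i|$, so $T$ is $C\|T\|_\sigma$-Lipschitz on the unit ball. Consequently there is a net $\Net$ of the unit sphere with
\begin{equation}\label{eq:net}
|\Net|\le e^{Cd},\qquad\|T\|_\sigma\le2\max_{v\in\Net}|T(v)|\quad\text{for all }T\in\Sy.
\end{equation}
Throughout, $p=2\log|\Net|+2d=\Theta(d)$.

Our results on convex recovery rest on two propositions. The first says that a rank-one tensor can be imitated cheaply on too few independent samples.

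\begin{proposition}\label{prop:cheap}
Let $X_i\sim\mathcal D^{\otimes d}$ be i.i.d., with $\mathcal D$ log-concave, and let $E=\{x:\sum_jx_j=0\}$. Fix $\epsilon\in(0,1)$ and a unit vector $v\in E$. If $N\le c\epsilon d^{\ell/2}$, then with probability $1-O(1/d)$ there is $T=\sum_ic_iu_i^{\otimes\ell}$, with unit $u_i\in E$ and $\sum_i|c_i|\le\epsilon$, such that $\A T=\A v^{\otimes\ell}$.
\end{proposition}

The second turns approximate dual certificates into uniform recovery.

\begin{proposition}\label{prop:cert}
Fix $r\ge1$ and $a\ge1$. There is $\eta=\eta(r,\ell)>0$ with the following property. Let $\omega$ be a random design. For each unit $v$, let $Q_v$ be a random element of $\mathrm{span}\{X^{\otimes\ell}:X\in\omega\}$. Suppose that, for some $1\le K\le d$ and all unit $v,x$,
\[
\bigl|\E Q_v(x)-\ip vx^\ell\bigr|\le\eta/8,\qquad\|Q_v(x)\|_s\le Ks^a\quad(2\le s\le p).
\]
Then the union of $M=O(K^2d^a)$ independent copies of $\omega$ is $r$-good with probability at least $1-e^{-d}$.
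\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(a) A finite convex function is continuous, so $R$ attains its maximum over $\{\pm v^{\otimes\ell}:v\in E,|v|=1\}$ at some $T^*$. Apply Proposition~\ref{prop:cheap} with $\epsilon=1/2$, changing signs if needed. The resulting $T$ lies in the convex hull of that set, so $R(T)\le R(T^*)$. Moreover $\|T\|_F\le1/2$.

(b) Take $\epsilon=1/(3L)$. The guarantee for $v^{\otimes\ell}$ forces $\Phi(\A T)=v^{\otimes\ell}$. The guarantee for $T$, with $T'=0$, then gives $1-\epsilon\le L\epsilon$, which is false.

(c) Let $g\sim\mathcal N(0,1)$. Choose a bounded function $\rho$ with $\E\rho(g)g^j=\mathbf 1\{j=\ell\}$ for $0\le j\le\ell$. A suitable polynomial times $\mathbf 1_{[-1,1]}$ works, because the corresponding moment matrix is positive definite. For a single $X\sim\mathcal N(0,I_d)$, put $Q_v=\rho(\ip Xv)X^{\otimes\ell}$. Since $\ip Xx-\ip vx\ip Xv$ is independent of $\ip Xv$, we have $\E Q_v(x)=\ip vx^\ell$. Also $\|Q_v(x)\|_s\le Cs^{\ell/2}$. Apply Proposition~\ref{prop:cert} with $a=\ell/2$. Its proof verifies a condition on $\ker\A$ that persists when samples are added.
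\end{proof}

The correlated designs come from the following idea. With independent samples, the obstruction is the large value of $\ip{X_i}{x}^\ell$ when $x$ points along $X_i$. We instead measure sums of products of Gaussian linear forms, taken over all partitions of a set. A hypercontractive inequality shows that these sums have smaller peaks. As in fast subset convolution~\cite{BHKK07}, all the sums on a ground set of size $t$ can be computed from $2^t$ products. The reduction of the peaks outweighs this cost.

\section{Lower Bounds: Proofs of Proposition~\ref{prop:cheap} and Theorem~\ref{thm:ripLB}}\label{sec:LB}
Rescaling $\mathcal D$ only rescales $\A$, so assume that it has variance one and mean $\mu$. Take $X\sim\mathcal D^{\otimes d}$ and a block of $n+1$ coordinates. Let $Z$ be the orthogonal projection of $X$ onto the zero-sum vectors supported on that block. On this $n$-dimensional space, $Z$ is log-concave and centered, with identity covariance. Borell's lemma~\cite{Bor74} gives, for every seminorm $f$ and $s\ge2$,
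\begin{equation}\label{eq:borell}
\|f(Z)\|_s\le Cs\|f(Z)\|_2.
\end{equation}
Also $|Z|^2=\sum_j(X(j)-\mu)^2-(\sum_j(X(j)-\mu))^2/(n+1)$, with sums over the block. By the Rosenthal and Markov inequalities, for all fixed $\theta,q>0$,
\begin{equation}\label{eq:shell}
\mathbb P\bigl[\,\bigl||Z|^2-n\bigr|>\theta n\bigr]=O(n^{-q}).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cheap}]
Extra samples only add constraints, so assume $N=\lfloor c\epsilon d^{\ell/2}\rfloor$. Let $Z_i$ be the projection of $X_i$ onto $E$, and let $u_i=Z_i/|Z_i|$. For a fixed unit $u\in E$, \eqref{eq:borell} and Rosenthal's inequality give $\sum_j|\ip u{Z_j}|^\ell\le CN$, except with probability $O(N^{-2})$. Apply this to $u=v$. Apply it also, conditionally on $Z_i$, to $u=u_i$ and the sum over $j\ne i$. Together with~\eqref{eq:shell}, with probability $1-O(1/d)$ we have, for all $i$,
\[
\sum_j|\ip v{Z_j}|^\ell\le CN,\qquad\sum_{j\ne i}|\ip{u_i}{Z_j}|^\ell\le CN,\qquad\ip{u_i}{Z_i}^\ell\ge(d/2)^{\ell/2}.
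\]
Let $G_{ji}=\ip{u_i}{X_j}^\ell=\ip{u_i}{Z_j}^\ell$. For small $c$, each column of $G$ has absolute off-diagonal sum at most $\frac12(d/2)^{\ell/2}$. Hence $G$ is invertible, and $G^{-1}$ has norm at most $2(2/d)^{\ell/2}$ on $\ell_1$. The solution of $\sum_iG_{ji}c_i=\ip v{X_j}^\ell$, $j\in[N]$, therefore satisfies $\sum_i|c_i|\le2(2/d)^{\ell/2}CN\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ripLB}]
Take $\ell$ disjoint blocks of $n+1=\lfloor d/\ell\rfloor$ coordinates, with zero-sum spaces $E_1,\dots,E_\ell$. Put $V=E_1\otimes\cdots\otimes E_\ell$ and $D=n^\ell$. Let $U_i\in V$ be the tensor product of the $\ell$ projections of $X_i$. These factors are independent, so $\E U_iU_i^\top=I$. Let $\mathbf U$ be the $N\times D$ matrix with rows $U_i$, and let $G=\mathbf U\mathbf U^\top$.

\paragraph{The Gram Matrix} We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:gram}
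G\succeq(D/4)I,\qquad\max_i|U_i|^2\le2D.
\end{equation}
By~\eqref{eq:shell}, all diagonal entries lie in $[D/2,2D]$ with probability $1-o(1)$. We bound the off-diagonal part $G_0$ by decoupling, as in~\cite{Ver12}.

Let $M$ be a deterministic matrix with $D$ columns and at most $D$ rows. Applying~\eqref{eq:borell} to one factor at a time gives $\||MU_i|\|_s\le(Cs)^\ell\|M\|_F$. Taking $s=\ell\log d$ gives $\E\max_i|MU_i|^2\le C(\log d)^{2\ell}\|M\|_F^2$. Independent positive semidefinite matrices $W_i$ of size at most $D$ satisfy
\[
\E\Bigl\|\sum_iW_i\Bigr\|\le2\Bigl\|\sum_i\E W_i\Bigr\|+C\log D\cdot\E\max_i\|W_i\|,
\]
see \cite[Theorem~5.1]{Tro16}. With $W_i=MU_iU_i^\top M^\top$ and $L=C(\log d)^{2\ell+1}$, this yields
\begin{equation}\label{eq:ros}
\E\|M\mathbf U^\top\|^2\le2N\|M\|^2+L\|M\|_F^2.
\end{equation}
In particular $\E\|\mathbf U\|^2\le3LD$. For $J\subset[N]$, condition on the rows $\mathbf U_J$ and apply~\eqref{eq:ros} to the other rows with $M=\mathbf U_J$. Since $\|M\|_F^2\le N\|M\|^2$, we get $\E\|\mathbf U_J\mathbf U_{J^c}^\top\|^2\le9L^2ND$. The matrix $G_0$ is four times the average over all $J$ of its $J\times J^c$ block, padded with zeros. Thus $\E\|G_0\|\le12L\sqrt{ND}=o(D)$, and~\eqref{eq:gram} follows.

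\paragraph{Part (a)} Symmetrization multiplied by $\sqrt{\ell!}$ is an isometry $\iota:V\to\Sy$, and $\A\iota=\sqrt{\ell!}\,\mathbf U$. It maps product tensors to tensors of rank at most $2^{\ell-1}$. After rescaling $P$, the hypothesis gives
\begin{equation}\label{eq:prod}
|w|\le|P\mathbf Uw|\le K|w|\quad\text{for all product tensors }w\in V.
\end{equation}
Summing over an orthonormal product basis gives $\mathrm{tr}(PGP^\top)=\|P\mathbf U\|_F^2\ge D$. The $U_i$ are themselves product tensors, so on the event~\eqref{eq:gram},
\[
\frac{D^2}4\le\frac D4\,\mathrm{tr}(PGP^\top)\le\mathrm{tr}(PG^2P^\top)=\sum_i|P\mathbf UU_i|^2\le2K^2ND.
\]
Hence $K^2\ge D/(8N)$.

\paragraph{Part (b)} Suppose that $\B=P\A$ has the $(2,\delta_0)$-RIP. Testing it on $v^{\otimes\ell}\pm x^{\otimes\ell}$ gives $|\ip{\B v^{\otimes\ell}}{\B x^{\otimes\ell}}-\ip vx^\ell|\le\delta_0$ for unit $v,x$. By bilinearity, $||\B T|^2-\|T\|_F^2|\le\delta_0\|T\|_*^2$ for all $T$. Product tensors satisfy $\|\iota w\|_*\le C|w|$. For small $\delta_0$, a multiple of $P$ therefore satisfies~\eqref{eq:prod} with $K=2$. This contradicts $D/N\to\infty$.
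\end{proof}

\section{From Certificates to Recovery: Proof of Proposition~\ref{prop:cert}}\label{sec:cert}
We first record a null space condition of the kind used in compressed sensing~\cite{CDD09}. The subgradient in its proof is a symmetric version of those in~\cite{YZ16,YZ17}.

\begin{lemma}\label{lem:nsp}
If $\rk(T)\le r$, then $\|T\|_*\le Cr^{\ell-1}\|T\|_F$. Moreover, with $\eta=cr^{1-\ell}$, a design is $r$-good whenever $\|H\|_\sigma\le\eta\|H\|_*$ for all $H\in\ker\A$.
\end{lemma}
\begin{proof}
Let $\rk(T')\le r$, and let $U$ be the span of the $r$ vectors in a decomposition of $T'$. Write $x=y+z$ with $y\in U$ and $z\perp U$. Let $\Pi$ keep the terms of a form that have degree at most one in $z$. This is an orthogonal projection on $\Sy$, and $\Pi T'=T'$. We have $\Pi H(x)=H(y,\dots,y,y+\ell z)$. Expanding the first $\ell-1$ arguments in an orthonormal basis of $U$ writes this as a sum of at most $r^{\ell-1}$ products of linear forms. Each has nuclear norm at most $C\|H\|_\sigma$, so
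\begin{equation}\label{eq:Pi}
\|\Pi H\|_*\le Cr^{\ell-1}\|H\|_\sigma.
\end{equation}
Taking $H=T'$ proves the first claim.

Now let $H\in\ker\A$. Choose $Z_0,Z_1$ with $\|Z_0\|_\sigma,\|Z_1\|_\sigma\le1$, $\ip{Z_0}{T'}=\|T'\|_*$ and $\ip{Z_1}H=\|H\|_*$. Replacing $Z_0(x)$ by $Z_0(y)$, we may assume that $\Pi Z_0=Z_0$ and $|Z_0(x)|\le|y|^\ell$. On the unit sphere, $|(I-\Pi)Z_1(x)|\le C_1|z|^2$ for some $C_1=C_1(\ell)\ge1$. So $Z=Z_0+(I-\Pi)Z_1/C_1$ satisfies $|Z(x)|\le|y|^\ell+|z|^2\le1$ there. By~\eqref{eq:Pi} and the hypothesis,
\[
\|T'+H\|_*\ge\ip Z{T'+H}\ge\|T'\|_*+\frac{\|H\|_*}{C_1}-2\|\Pi H\|_*\ge\|T'\|_*+\frac{\|H\|_*}{2C_1}.
\]
If $\widehat T=T+H$ is a minimizer, then $\|T+H\|_*\le\|T\|_*$, and so $\|T'+H\|_*\le\|T'\|_*+2\|T-T'\|_*$. This proves~\eqref{eq:good} with $C_0=4C_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Take $\eta$ from Lemma~\ref{lem:nsp}, and let $M=\lceil AK^2p^a\rceil$ for a large constant $A$. By \cite[Corollary~2]{Lat97} and symmetrization, $M\ge p$ i.i.d.\ copies of a random variable $Y$ satisfy
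\[
\Bigl\|\sum_{m\le M}(Y_m-\E Y)\Bigr\|_p\le C\sup_{2\le s\le p}\frac ps\Bigl(\frac Mp\Bigr)^{1/s}\|Y\|_s.
\]
Take $Y=Q_v(x)$. The function $s^{a-1}(M/p)^{1/s}$ is log-convex in $1/s$, so its maximum is at an endpoint. Since $M^{1/p}\le2$, the right side is $O(K\sqrt{pM}+Kp^a)=O(M/\sqrt A)$, with constants independent of $A$.

Let $\overline Q_v$ be the average of the $M$ copies of $Q_v$. For large $A$, Markov's inequality gives $|\overline Q_v(x)-\ip vx^\ell|\le\eta/4$, except with probability $e^{-p}$. With probability at least $1-e^{-d}$, this holds for all $v,x\in\Net$. Then $\|\overline Q_v-v^{\otimes\ell}\|_\sigma\le\eta/2$ for all $v\in\Net$, by~\eqref{eq:net}. Every $H\in\ker\A$ is orthogonal to $\overline Q_v$, so
\[
\|H\|_\sigma\le2\max_{v\in\Net}|\ip H{v^{\otimes\ell}-\overline Q_v}|\le\eta\|H\|_*.
\]
Lemma~\ref{lem:nsp} completes the proof.
\end{proof}

\section{The Correlated Design}\label{sec:design}
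\subsection{Construction}
Fix integers $t\ge1$ and $k_1,\dots,k_\ell\ge0$ with $\sum_ik_i\le t$. For $i\in[\ell]$ and $S\subset[t]$ with $|S|=k_i$, let $g_{i,S}\sim\mathcal N(0,I_d)$ be independent. Write $\chi_S(z)=\prod_{j\in S}z_j$. For $z\in\{\pm1\}^t$ and $\varepsilon\in\{\pm1\}^\ell$, define
\begin{equation}\label{eq:design}
\xi_i(z)=\binom t{k_i}^{-1/2}\sum_{|S|=k_i}\chi_S(z)\,g_{i,S},\qquad
X_{z,\varepsilon}=\frac1{\sqrt\ell}\sum_{i=1}^\ell\varepsilon_i\,\xi_i(z).
\end{equation}
The $2^{t+\ell}$ vectors $X_{z,\varepsilon}$ are jointly Gaussian, and each has law $\mathcal N(0,I_d)$.

For $I\subset[\ell]$, put
\[
k_I=\sum_{i\in I}k_i,\qquad D_I=\binom t{k_I},\qquad m_I=\frac{k_I!}{\prod_{i\in I}k_i!}.
\]
We omit the subscript when $I=[\ell]$. A set named $S_i$ always has size $k_i$. Define $\B:\Sy\to\R^D$ by
\[
(\B T)_S=(Dm)^{-1/2}\sum_{S=S_1\sqcup\cdots\sqcup S_\ell}T(g_{1,S_1},\dots,g_{\ell,S_\ell}),\qquad|S|=k.
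\]

\begin{lemma}\label{lem:conv}
For the design~\eqref{eq:design}, $\B=P\A$ for a deterministic matrix $P$. Moreover, $\E|\B T|^2=\|T\|_F^2$ for all $T\in\Sy$.
\end{lemma}
\begin{proof}
By~\eqref{eq:pol}, $f(z)=T(\xi_1(z),\dots,\xi_\ell(z))$ is a fixed linear combination of the measurements. Its Fourier coefficient $2^{-t}\sum_z\chi_S(z)f(z)$ is a fixed multiple of the sum of $T(g_{1,S_1},\dots,g_{\ell,S_\ell})$ over the tuples with symmetric difference $S$. When $|S|=\sum_ik_i$, these tuples are exactly the ordered partitions of $S$. This proves the first claim. For the second, the terms of distinct tuples are uncorrelated, and each has second moment $\|T\|_F^2$.
\end{proof}

We also need the vectors $F_I(x)\in\R^{D_I}$ with coordinates
\[
F_I(x)_S=(D_Im_I)^{-1/2}\sum_{S=\bigsqcup_{i\in I}S_i}\ \prod_{i\in I}\ip{g_{i,S_i}}x,\qquad|S|=k_I.
\]
Note that $F(x)=\B x^{\otimes\ell}$. By Lemma~\ref{lem:conv}, $\E\ip{F(v)}{F(x)}=\ip vx^\ell$.

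\subsection{An Inequality for Random Partitions}
For equal weights, the next lemma expresses the known spectral norm of the $W$ state~\cite{WG03} and its multiplicativity~\cite{ZCH10}. Related inequalities for disjoint unions appear in~\cite{KT17}. We need arbitrary weights, and give a direct proof.

\begin{lemma}\label{lem:hyper}
Let $\alpha_1,\dots,\alpha_j>0$ sum to one. Form a random partition $A_1,\dots,A_j$ of $[t]$ by placing each element independently in $A_i$ with probability $\alpha_i$. For all nonnegative functions $f_i$,
\[
\E\prod_if_i(A_i)\le\prod_i\bigl(\E f_i(A_i)^2\bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
First let $t=1$. By homogeneity and continuity, assume $f_i(\varnothing)=1$, and put $y_i=f_i(\{1\})$. We must show
\[
\Bigl(\sum_i\alpha_iy_i\Bigr)^2\le\prod_i\bigl(1+\alpha_i(y_i^2-1)\bigr).
\]
This is an equality for $j=1$. For $j\ge2$, merge the first two indices by setting $\alpha=\alpha_1+\alpha_2$ and $y=(\alpha_1y_1+\alpha_2y_2)/\alpha$. The left side is unchanged. The right side does not increase, because
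\begin{align*}
\prod_{i=1}^2\bigl(1+\alpha_i(y_i^2-1)\bigr)-\bigl(1+\alpha(y^2-1)\bigr)
&=\alpha_1\alpha_2\Bigl[(y_1^2-1)(y_2^2-1)+\frac{(y_1-y_2)^2}\alpha\Bigr]\\
&\ge\alpha_1\alpha_2(y_1y_2-1)^2.
\end{align*}
Induction on $j$ settles the case $t=1$.

For general $t$, condition on the part containing the element $t$, and use induction on $t$. The resulting conditional $L^2$ norm of $f_i(A_i)$ depends only on whether $t\in A_i$. Apply the case $t=1$ to these conditional norms.
\end{proof}

\subsection{Probability Estimates}
Let $G$ be a tensor and $\pi$ a partition of its modes. Write $\|G\|_\pi$ for the supremum of $\ip G{\bigotimes_{B\in\pi}x_B}$, where $x_B$ ranges over tensors of unit Frobenius norm on the modes in $B$.

\begin{theorem}[{Lata{\l}a \cite[Theorem~1]{Lat06}}]\label{thm:latala}
For independent standard Gaussian vectors $h_1,\dots,h_q$ and $s\ge2$,
\[
\|\ip G{h_1\otimes\cdots\otimes h_q}\|_s\le C(q)\sum_\pi s^{|\pi|/2}\|G\|_\pi.
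\]
\end{theorem}

Put $\psi(a)=-(1-a)\log(1-a)$, with $\psi(1)=0$.

\begin{proposition}\label{prop:mom}
Let $|I|=b\ge1$. Suppose that $k_i=\alpha t$ for all $i\in I$, where $0<\alpha\le1/(b+1)$. Set
\[
\Lambda=\exp\bigl(t\,[\psi(\alpha)-\alpha\log(b\alpha)]\bigr).
\]
Then for every unit $x$ and $s\ge2$,
\[
\bigl\||F_I(x)|\bigr\|_s\le Ct^{(\ell+1)/2}\max(1,s/\Lambda)^{b/2}.
\]
\end{proposition}
\begin{proof}
Add a mode $0$ with $k_0=t-k_I$. Let $G$ be the tensor on the modes $\{0\}\cup I$ whose entry at $(S_i)$ is $(D_Im_I)^{-1/2}$ if these sets partition $[t]$, and zero otherwise. Let $\zeta\in\R^{D_I}$ be an independent standard Gaussian vector, with coordinates relabeled by the complements $S_0=[t]\setminus S$. Then $\ip\zeta{F_I(x)}$ is the Gaussian chaos with coefficient tensor $G$, and
\begin{equation}\label{eq:zeta}
\|\ip\zeta{F_I(x)}\|_s\ge c\sqrt s\,\bigl\||F_I(x)|\bigr\|_s.
\end{equation}

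\paragraph{Partition Norms} Fix $\pi$ and unit tensors $x_B$. Define $k_B$ and $m_B$ as above, and let $\alpha_B=k_B/t$. For $|A|=k_B$, let $f_B(A)$ be the sum of $|x_B((S_i)_{i\in B})|$ over the $m_B$ partitions $A=\bigsqcup_{i\in B}S_i$. Set $f_B=0$ on sets of other sizes. By Cauchy--Schwarz, $\sum_Af_B(A)^2\le m_B$.

Apply Lemma~\ref{lem:hyper} with weights $\alpha_B$. Each partition with part sizes $(k_B)$ has probability $w=\prod_B\alpha_B^{k_B}$. The part $A_B$ equals a given set of size $k_B$ with probability $\alpha_B^{k_B}e^{-t\psi(\alpha_B)}$. Hence
\[
w^2\Bigl(\sum_{[t]=\bigsqcup A_B}\prod_Bf_B(A_B)\Bigr)^2\le w\,e^{-t\sum_B\psi(\alpha_B)}\prod_Bm_B.
\]
Now $D_Im_I=n_\pi\prod_Bm_B$, where $n_\pi=t!/\prod_Bk_B!$. The number $n_\pi w$ is the probability that a multinomial vector equals its mean. It is at least $(t+1)^{-|\pi|}$ by \cite[Theorem~11.1.4]{CT06}. We obtain
\begin{equation}\label{eq:pinorm}
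\|G\|_\pi^2\le(t+1)^{\ell+1}\exp\Bigl(-t\sum_{B\in\pi}\psi(\alpha_B)\Bigr).
\end{equation}

\paragraph{The Exponent} Let $\tau\le b\alpha$ be the total weight of the blocks not containing $0$. The remaining block contributes $\psi(1-\tau)=-\tau\log\tau\ge-\tau\log(b\alpha)$. With $\varphi(a)=\psi(a)-a\log(b\alpha)$, this gives
\[
\sum_B\psi(\alpha_B)\ge\sum_{B\not\ni0}\varphi(\alpha_B).
\]
Let $h$ be the binary entropy function. Since $\alpha\le b\alpha\le1-\alpha$, we have $\varphi(b\alpha)=h(b\alpha)\ge h(\alpha)\ge\varphi(\alpha)$. By concavity, $\varphi\ge\varphi(\alpha)$ on $[\alpha,b\alpha]$. This interval contains every $\alpha_B$ with $0\notin B$, so~\eqref{eq:pinorm} yields
\[
\|G\|_\pi^2\le(t+1)^{\ell+1}\Lambda^{-(|\pi|-1)}.
\]
Insert this into Theorem~\ref{thm:latala}, and use~\eqref{eq:zeta} and $|\pi|\le b+1$.
\end{proof}

\section{Putting Everything Together: Proofs of Theorems~\ref{thm:ripUB} and~\ref{thm:nucUB}}\label{sec:final}
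\subsection{Restricted Isometry}
\begin{proof}[Proof of Theorem~\ref{thm:ripUB}]
Use the design~\eqref{eq:design} with $k_i=t/(\ell+1)$ for all $i$. In Proposition~\ref{prop:mom}, the choice $I=[\ell]$ then gives $\Lambda=(1+1/\ell)^t$. Let $t$ be the least multiple of $\ell+1$ with $\Lambda\ge d(\log d)^{\ell+2}$. Then $t=O(\log d)$, $\Lambda\ge p$, and
\[
N=2^{t+\ell}=2^\ell\Lambda^{\beta_\ell}=\widetilde O(d^{\beta_\ell}).
\]

Fix $T$ with $\|T\|_*\le2$. By Proposition~\ref{prop:mom} and the triangle inequality, $\||\B T|\|_\Lambda\le Ct^{(\ell+1)/2}$. We convert this bound on a high moment into concentration. Let $\Gamma_i=(g_{i,S})_S$, and put
\[
W_i=\bigl(\E\bigl[\,|\B T|^2\mid\Gamma_1,\dots,\Gamma_i\bigr]\bigr)^{1/2},\qquad\text{so that}\quad W_0=\|T\|_F,\quad W_\ell=|\B T|.
\]
Condition on $\Gamma_1,\dots,\Gamma_{i-1}$. Since $\B T$ is linear in $\Gamma_i$, we can write $W_i=|M\Gamma_i|$ for a matrix $M$ with $\|M\|_F=W_{i-1}$. By Gaussian concentration, the conditional $L^p$ norm of $W_i-W_{i-1}$ is at most $C\sqrt p\,\|M\|$. On the other hand, the conditional $L^\Lambda$ norm of $W_i$ is at least $c\sqrt\Lambda\,\|M\|$. Removing the conditioning and using Jensen's inequality,
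\[
\|W_i-W_{i-1}\|_p\le C\sqrt{p/\Lambda}\,\|W_i\|_\Lambda\le C\sqrt{p/\Lambda}\,\|W_\ell\|_\Lambda\le C(\log d)^{-1/2}.
\]
Sum over $i$ and apply Markov's inequality. We get $\bigl||\B T|-\|T\|_F\bigr|\le C(\log d)^{-1/2}$, except with probability $e^{-p}$.

With probability at least $1-e^{-d}$, this holds for all $T=v^{\otimes\ell}\pm x^{\otimes\ell}$ with $v,x\in\Net$. It follows that
\[
\bigl|\ip{\B v^{\otimes\ell}}{\B x^{\otimes\ell}}-\ip vx^\ell\bigr|\le C(\log d)^{-1/2}
\]
on $\Net\times\Net$. Applying~\eqref{eq:net} in each variable extends this to all unit $v,x$, with a larger $C$. By bilinearity and Lemma~\ref{lem:nsp}, every $T$ of rank at most $r$ satisfies
\[
\bigl||\B T|^2-\|T\|_F^2\bigr|\le\frac{C\|T\|_*^2}{\sqrt{\log d}}\le\frac{Cr^{2\ell-2}}{\sqrt{\log d}}\|T\|_F^2\le\delta\|T\|_F^2.
\]
Finally, $\B=P\A$ by Lemma~\ref{lem:conv}.
\end{proof}

\subsection{Nuclear Norm Recovery}
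Write $\ell=2b+\nu$ with $\nu\in\{0,1\}$. Let $t=3n$, where $b$ divides $n$. Take $k_i=n/b$ for $i\le2b$, and $k_\ell=0$ if $\ell$ is odd. Let $I=\{1,\dots,b\}$, $J=\{b+1,\dots,2b\}$ and $q=\binom{2n}n$. Then
\[
D_I=D_J=D=\binom{3n}n,\qquad m=q\,m_Im_J.
\]
Grouping the parts of a partition according to $I$ and $J$ gives
\[
F(x)_S=\theta(x)\sqrt{D/q}\sum_{S=A\sqcup B}F_I(x)_A\,F_J(x)_B,
\]
where $|A|=|B|=n$. Here $\theta(x)=1$ for even $\ell$, and $\theta(x)=\ip{g_{\ell,\varnothing}}x$ for odd $\ell$. Therefore
\begin{equation}\label{eq:flat}
\ip{F(v)}{F(x)}=\theta(x)\,F_I(x)^\top\Omega_v\,F_J(x),
\end{equation}
where $(\Omega_v)_{A,B}=0$ if $A\cap B\ne\varnothing$, and otherwise
\[
(\Omega_v)_{A,B}=(qm)^{-1/2}\sum_{A\sqcup B=S_1\sqcup\cdots\sqcup S_\ell}\ \prod_{i=1}^\ell\ip{g_{i,S_i}}v.
\]
We bound $\Omega_v$ by the iterated noncommutative Khintchine inequality, which goes back to~\cite{HP93}.

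\begin{theorem}[{\cite[Theorem~2.4]{BLNvH25}}]\label{thm:nck}
Let $Y=\sum h^{(1)}_{j_1}\cdots h^{(\ell)}_{j_\ell}M_{j_1,\dots,j_\ell}$, with independent standard Gaussians $h^{(i)}_j$ and deterministic matrices $M_{j_1,\dots,j_\ell}$. Suppose that all index ranges and matrix dimensions are at most $\Delta$. For $L\subset[\ell]$, let $M^L$ be the matrix that has entry $(M_{j_1,\dots,j_\ell})_{A,B}$ in row $(A,(j_i)_{i\in L})$ and column $(B,(j_i)_{i\notin L})$. Then
\[
\E\|Y\|\le C(\log2\Delta)^{\ell/2}\max_L\|M^L\|.
\]
\end{theorem}

\begin{lemma}\label{lem:omega}
For every unit $v$, $\E\|\Omega_v\|\le Ct^{\ell/2}$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:nck} with $\Delta=2^t$. It suffices to show that $\|M^L\|\le1$ for each $L$. All nonzero entries of $M^L$ equal $(qm)^{-1/2}$.

Fix a row $(A,(S_i)_{i\in L})$, and put $U=\bigcup_{i\in L}S_i$. If the row is nonzero, then $|U|=k_L$. A nonzero entry in it is determined by $S=A\sqcup B$ and a partition of $S\setminus U$ into the remaining $S_i$. The complement of $S$ is an $n$-set that avoids $A\cup U$. So the row has at most
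\[
\binom{3n-\max(n,k_L)}n\,m_{L^c}
\]
nonzero entries. The same bound holds for columns, with $L$ and $L^c$ exchanged.

Let $u=\min(k_L,k_{L^c})\le n$. The product of the row and column bounds is $q\binom{n+u}u m_Lm_{L^c}$, while $m=\binom{2n}u m_Lm_{L^c}$. By the Schur test,
\[
\|M^L\|^2\le\binom{n+u}u\Big/\binom{2n}u\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nucUB}]
Proposition~\ref{prop:mom} applies to both $I$ and $J$, with $\alpha=1/(3b)$. Here
\[
\Lambda^b=\exp\Bigl(t\Bigl[b\,\psi\Bigl(\frac1{3b}\Bigr)+\frac{\log3}3\Bigr]\Bigr)=\lambda_b^{\,n}.
\]
Let $n$ be the least multiple of $b$ with $\lambda_b^{\,n}\ge p^{\ell/2-1}$. Then $t=O(\log d)$, and the design $\omega$ given by~\eqref{eq:design} has $2^\ell8^n=O(d^{\gamma_\ell-1})$ vectors.

Take $\eta$ from Proposition~\ref{prop:cert}. For a large constant $C'$, put $\kappa=C't^{\ell/2}/\eta^2$ and define
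\[
Q_v(x)=\mathbf 1\{\|\Omega_v\|\le\kappa\}\,\ip{F(v)}{F(x)}.
\]
By Lemma~\ref{lem:conv}, $Q_v$ lies in $\mathrm{span}\{X^{\otimes\ell}:X\in\omega\}$. We check the two hypotheses of Proposition~\ref{prop:cert}.

\paragraph{Bias} Each coordinate of $F(x)$ is a Gaussian chaos of order $\ell$, so its $L^4$ norm is at most $C$ times its $L^2$ norm. By Minkowski's inequality, $\E|F(x)|^4\le C$ for unit $x$. Hence $\E\ip{F(v)}{F(x)}^2\le C$. Cauchy--Schwarz, Markov's inequality and Lemma~\ref{lem:omega} now give
\[
\bigl|\E Q_v(x)-\ip vx^\ell\bigr|\le C\,\mathbb P\bigl[\|\Omega_v\|>\kappa\bigr]^{1/2}\le\eta/8.
\]

\paragraph{Moments} By~\eqref{eq:flat}, $|Q_v(x)|\le\kappa\,|\theta(x)|\,|F_I(x)|\,|F_J(x)|$. The last three factors are independent. For $2\le s\le p$, Proposition~\ref{prop:mom} and $\Lambda^b\ge p^{\ell/2-1}$ yield
\[
\|Q_v(x)\|_s\le Ks^{\nu/2}\max(1,s/\Lambda)^b=K\max\Bigl(s^{\nu/2},\frac{s^{\ell/2}}{\Lambda^b}\Bigr)\le Ks,
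\]
where $K=C\kappa t^{\ell+1}=\widetilde O(1)$.

Proposition~\ref{prop:cert} applies with $a=1$. The union of $\widetilde O(d)$ independent copies of $\omega$ is therefore $r$-good with probability at least $1-e^{-d}$. It consists of $\widetilde O(d^{\gamma_\ell})$ jointly Gaussian vectors, each with law $\mathcal N(0,I_d)$.
\end{proof}

\end{document}
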